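\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\eps}{\varepsilon}

\title{Blockbusters First: Farsighted Film Release Is Always Stable\\ on Three Time Slots and Can Be Polynomially Unstable on Many}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Film studios announce release dates one after another, and popular films tend to be announced first. We study this process in the attraction competition game of Liu, Chen, Wang and Wang, which is equivalent to load balancing on related machines. Each studio has one film, and studios move in decreasing order of popularity. Liu et al.\ showed that with two time slots the subgame-perfect outcome is a Nash equilibrium, and they asked about more slots. We prove that the statement is true for three slots and false for every larger number. We then show that it does not even hold approximately. For every large $m$, we construct a game with $m$ slots in which, after any subgame-perfect play, studios holding a $1-o(1)$ share of the market could each multiply their box office by $m^{1/20}$ by changing their date. In every game with $m\ge2$ slots this factor is at most $m-1$, so its worst-case growth is polynomial.
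\end{abstract}

\section{Introduction}

The revenue of a film depends on how many people go to the cinema in its opening week and on which other films open in that week. Studios therefore choose their dates strategically, and they announce them in sequence \cite{einav}. Liu, Chen, Wang and Wang \cite{liu} model this competition by dividing the audience of each time slot among its films in proportion to their popularity. In data from the Chinese market, they find that bigger films fix their dates earlier and that the final calendar is close to a Nash equilibrium.

The first observation suggests an explanation of the second. If studios move in decreasing order of popularity, and each takes the slot that looks best at the moment, then the result is a Nash equilibrium \cite{fotakis}. But a studio that announces months ahead has every reason to anticipate the later announcements. The explanation is convincing only if it survives such foresight. Liu et al.\ show that it does for two slots, and they leave the general case open.

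There is a natural reason to expect a positive answer. A film is followed only by less popular films, and any slot that would tempt it away would also tempt a less popular film released on the same date. We show that this intuition is misleading. A slot can remain far more profitable than the dates of almost the whole market, because anyone who entered it would start a chain reaction among the less popular films.

\subsection{Our contribution}

In all our results, each studio has one film, each film earns revenue in one slot, and studios move in decreasing order of popularity. The results hold for every pure subgame-perfect equilibrium (SPE), however ties are broken.

\begin{itemize}
\item With at most three slots, every SPE outcome is a Nash equilibrium. The same holds for any number of slots if each popularity degree is an integer multiple of the next (Theorem~\ref{thm:three}).
\item For every $m\ge4$, there is a game with $m$ slots in which no SPE outcome is a Nash equilibrium (Theorem~\ref{thm:four}). This settles the question of \cite{liu}. For $m=4$ the demands can be arbitrarily close to equal.
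\item Our main result is that the failure can be polynomially large and can affect almost the whole market. For every large $m$, there is a game with $m$ slots in which studios earning more than a $1-m^{-1/3}$ fraction of the box office could each gain a factor above $m^{1/20}$ by moving (Theorem~\ref{thm:main}). No game with $m\ge2$ slots allows a factor above $m-1$ (Theorem~\ref{thm:upper}).
\end{itemize}

Both negative results also hold for games with a unique SPE.

\subsection{Related work}

Milchtaich \cite{milchtaich} proved that unweighted crowding games are sequentially solvable: in every order of moves, some SPE outcome is a Nash equilibrium. Groenland and Sch\"afer \cite{groenland} prove that SPE outcomes are Nash equilibria in generic symmetric unweighted congestion games on extension-parallel networks, and that this can fail on all other series-parallel networks. De Jong and Uetz \cite{dejong} prove stability for set packing games. Our games have the simplest possible network, parallel links, and the instability comes from the weights.

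Another line of work, started by Paes Leme, Syrgkanis and Tardos \cite{paesleme}, studies the social cost of SPE outcomes. Hassin and Yovel \cite{hassin} treat identical machines, including the case where jobs move in decreasing order of size. Correa et al.\ \cite{correa} show that in network routing an SPE outcome can be unboundedly more costly than every Nash equilibrium. Our Lemma~\ref{lem:safe} is a version of a standard induction in sequential scheduling: a player either remains the last arrival in her slot or pays the same as a later player.

The closest work is \cite{liu}, from which we take the model and the question. Its Theorem~4 is the two-slot case of our Theorem~\ref{thm:three}.

\section{Attraction Competition Model}

There are $n$ players with popularity degrees $\theta_1\ge\dots\ge\theta_n>0$ and $m$ slots with demands $d_1,\dots,d_m>0$. An \emph{outcome} $a$ assigns a slot $a_i$ to each player $i$. The \emph{load} $L_j$ of slot $j$ is the total degree of its players. A player $i$ in slot $j$ earns the box office
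\[
u_i(a)=\theta_i d_j/L_j .
\]
We call $L_j/d_j$ the \emph{cost} of slot $j$, and we say that each player in the slot \emph{pays} it. Maximizing box office is the same as minimizing this cost.

\begin{example}\label{ex}
Let the degrees be $5,4,3$ and the demands be $10,8$. If players $1$ and $3$ take the first slot and player $2$ takes the second, the two slots have costs $0.8$ and $0.5$.
\end{example}

\section{Nash Equilibrium}

We measure how far an outcome is from equilibrium by what a player could gain from a change of date.

\begin{definition}
The \emph{improvement factor} of player $i$ in an outcome $a$ is $\max_j u_i(j,a_{-i})/u_i(a)$. The outcome is a \emph{Nash equilibrium} if every improvement factor equals $1$.
\end{definition}

Fotakis et al.\ \cite{fotakis} show that a Nash equilibrium results when players $1,\dots,n$ in turn take the slot that is cheapest given the earlier moves. The outcome in Example~\ref{ex} arises in this way. We will use an observation behind their result: if a player gains by moving to some slot, then so does every player of no larger degree who shares her slot.

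\section{Extensive Form Game}

Now the players move in the order $1,\dots,n$, see all earlier moves, and care about their final cost. A \emph{history} lists the moves made so far.

\begin{definition}
A \emph{subgame-perfect equilibrium} prescribes a move at every history, such that the move minimizes the mover's final cost when all later players follow the prescription.
\end{definition}

In Example~\ref{ex}, player $1$ foresees that she would pay $0.8$ in the first slot. She takes the second slot and pays $0.625$, while the others share the first at cost $0.7$. This differs from the greedy outcome, but it is again a Nash equilibrium. The decreasing order matters here. If degrees $1,2,3$ moved in that order on two equal slots, the first and third players would share a slot, and the first would want to leave.

Throughout the paper we fix an arbitrary SPE, and ``the play from a history'' means the continuation that it prescribes.

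\subsection{Two lemmas on farsighted play}

The \emph{entry cost} of a move is the cost of the chosen slot immediately after the move. Suppose that the players are given \emph{caps} $\tau_1\ge\dots\ge\tau_n$. Caps serve only the analysis and do not restrict the game. A move of player $i$ is \emph{cheap} if its entry cost is at most $\tau_i$. A history is \emph{safe} if no sequence of cheap moves from it, including the empty sequence, leads to a player who has no cheap move.

\begin{lemma}\label{lem:safe}
In the play from a safe history, every remaining player pays at most her cap. In particular, all moves are cheap.
\end{lemma}

\begin{proof}
We use backward induction. The mover $i$ has a cheap move, and it leads to a safe history. After this move every later player pays at most her own cap, which is at most $\tau_i$. Player $i$ pays either her entry cost or the same as some later player, so she pays at most $\tau_i$. Her equilibrium move is at least as good. It is therefore cheap, and the induction hypothesis applies after it.
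\end{proof}

Suppose that the current loads are $b_j$ and that the next players form a \emph{block} of equal degree $x$. The $t$-th member of the block to enter slot $j$ takes the \emph{position} $(j,t)$. The \emph{price} of this position, for any $t\ge1$, is $(b_j+tx)/d_j$.

\begin{lemma}\label{lem:fill}
Suppose that a block starts at a safe history, that its caps are at least $\tau$, and that all later caps are at most $\tau$. Then every member of the block takes a position of price at most $\tau$, or every position of price at most $\tau$ is taken. In particular, if the block has at least as many members as there are such positions, all these positions are taken.
\end{lemma}

\begin{proof}
Suppose that neither alternative holds. Let $i$ be the last member to take a position of price above $\tau$. At her turn, the free positions of price at most $\tau$ outnumber the members after her, and the history is safe by Lemma~\ref{lem:safe}.

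Lower the caps of $i$ and of the later members to $\tau$. The history stays safe. Indeed, each cheap move in the block uses only one of these positions, and every move that is cheap now was cheap before. By Lemma~\ref{lem:safe}, player $i$ pays at most $\tau$, a contradiction.
\end{proof}

If the block ends the game, we can take infinite caps and any $\tau$. Hence a final block of $q$ players takes $q$ cheapest positions.

\subsection{Three time slots}

\begin{theorem}\label{thm:three}
Suppose that $m\le3$, or that $\theta_i/\theta_{i+1}$ is an integer for every $i<n$. If the players move in decreasing order of degree, every SPE outcome is a Nash equilibrium.
\end{theorem}

\begin{proof}
Suppose not, and let $i$ be the last player who can improve. She pays $c$ in slot $j$, and $(L_k+\theta_i)/d_k<c$ for some other slot $k$. No later player is in $j$, since that player could improve too. Every later player pays less than $c$, since she is in $k$ or does not gain by moving there.

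Let $a'$ be the outcome with $i$ moved to $k$. In $a'$, players $i,\dots,n$ all pay less than $c$, and none of them is in $j$.

Give these players a common cap just below $c$, so that a move is cheap exactly when its entry cost is less than $c$. By Lemma~\ref{lem:safe}, the history before $i$ is not safe. So there are cheap moves of players $i,\dots,t-1$ after which player $t$ has no cheap move. Let $b_l$ be the load of slot $l$ before $i$ moves, and let $X_l$ be the load added by these cheap moves. Then
\begin{equation}\label{eq:stuck}
b_l+X_l+\theta_t\ge c\,d_l\qquad\text{for every slot }l.
\end{equation}
Let $W_l$ be the total degree of those players among $i,\dots,t$ who are in $l$ under $a'$. If $W_l>0$, then $b_l+W_l<c\,d_l$. Therefore
\begin{equation}\label{eq:diff}
W_l-X_l<\theta_t\quad\text{for every }l,\qquad\text{while}\qquad \sum_l(W_l-X_l)=\theta_t .
\end{equation}
If $\theta_i,\dots,\theta_t$ are all multiples of $\theta_t$, the inequalities give $W_l\le X_l$ for all $l$, which contradicts the sum. This proves the theorem under the divisibility assumption, and in general it shows that $\theta_t<\theta_i$.

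Now let $m\le3$. Since $c\,d_j=b_j+\theta_i$, inequality \eqref{eq:stuck} gives $X_j>0$, and so $X_j\ge\theta_t$. As $W_j=0$, we get $\sum_{l\ne j}(W_l-X_l)\ge2\theta_t$. By \eqref{eq:diff}, this is impossible for a sum of at most two terms.
\end{proof}

The same counting limits the instability for any number of slots.

\begin{theorem}\label{thm:upper}
If $m\ge2$ and the players move in decreasing order of degree, every improvement factor in every SPE outcome is at most $m-1$.
\end{theorem}

\begin{proof}
Suppose that a player gains by moving to slot $k$, and scale the demands so that she would pay $1$ there. Among her and her successors, let $i$ have the largest cost $c>1$. Then $d_k\ge L_k+\theta_i$, and it suffices to show that $c\le m-1$.

As above, Lemma~\ref{lem:safe} gives a player $t\ge i$ and loads satisfying \eqref{eq:stuck}. This time let $W_l$ be the load that players $i,\dots,t$ put on $l$ in the SPE outcome. These players pay at most $c$, so $X_l+\theta_t-W_l\ge0$ for every $l$. For $l=k$ we have the stronger bound
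\[
X_k+\theta_t-W_k\ge c\,d_k-L_k\ge c\,\theta_i .
\]
Summing over the slots gives $(m-1)\theta_t\ge c\,\theta_i$, so $c\le m-1$.
\end{proof}

\subsection{Four time slots}

\begin{theorem}\label{thm:four}
For every $m\ge4$, there is a game with $m$ slots, played in decreasing order of degree, in which no SPE outcome is a Nash equilibrium. For $m=4$ the demands can be $1,1,1,1+\eta$ for any $0<\eta\le10^{-3}$.
\end{theorem}

\begin{proof}
It suffices to treat $m=4$, since we can add slots of such small demand that nobody uses them after any history. Slots $A,B,H$ have demand $1$, and slot $C$ has demand $1+\eta$. Put $Z=1000/\eta$. The first four players, the \emph{anchors}, have degrees
\[
(1+\eta)Z-158-2\eta,\qquad Z-34-\eta,\qquad Z-84,\qquad Z-84 .
\]
They are followed by a \emph{star} of degree $34$, four \emph{medium} players of degree $31$, and six \emph{light} players of degree $25$. These eleven have total degree $308$.

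Give everyone the cap $Z+308$. The first anchor can cheaply enter only $C$, and each other anchor can cheaply enter exactly the empty slots. After that, every move is cheap. By Lemma~\ref{lem:safe} the anchors separate, and we name the equal slots so that they take $C,H,A,B$ in this order.

The \emph{room} of slot $j$ is $Zd_j$ minus its load. After the anchors have moved, the rooms of $A,B,C,H$ are
\[
84,\qquad84,\qquad158+2\eta,\qquad34+\eta .
\]
Each player maximizes her \emph{score}, which is $Z$ minus her cost, or equivalently her slot's final room divided by its demand. The score of a position is $Z$ minus its price. Every attainable score is within $156\eta<1/4$ of the integer obtained by setting $\eta=0$ in the rooms and demands. We quote these integers unless $\eta$ is shown.

The light players always take six positions of highest score. We now examine each move of the star.

\medskip\noindent\emph{The star takes $H$.}
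Give the last ten players the cap $Z$, so that a move is cheap when it leaves nonnegative room. The history is safe. Indeed, $C$ has room for all the medium players, and whenever a light player moves, $A,B,C$ have total room at least $326-249>3\cdot25$.

Suppose that a medium player enters $A$ while all earlier ones are in $C$. This move is cheap, so no room becomes negative afterwards. The other nine players have total degree $243$, which exceeds the room of $B$ and $C$ together, and none of them fits in $H$. So someone joins her, and she scores at most $28$. The same holds for $B$, and $H$ gives her a negative score.

If all four medium players enter $C$, the light players take the positions of scores $59,34,9$ in both $A$ and $B$, because the best position in $C$ has score $(9+2\eta)/(1+\eta)<9$. The medium players then score $34$. By backward induction they all enter $C$, and the star scores exactly $\eta$.

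\medskip\noindent\emph{The star takes $A$ or, symmetrically, $B$.}
The rooms are $50,84,158,34$. Suppose that two medium players enter $B$ and two enter $C$. The six best positions are then $71,46,21$ in $C$, $25,0$ in $A$, and $9$ in $H$. The medium players score $22$ in $B$ and $21$ in $C$.

Consider the first medium player to depart from this pattern. She scores at most $19$ in $A$, at most $3$ in $H$, and less than $0$ as the third medium player in $B$. Suppose that she is the third in $C$. If exactly three medium players end up there, $C$ has a position of score $15$, and at most four other positions are as good. If four do, $C$ has a position of score $9$, and at most five others are as good. In both cases the position is taken, so she scores at most $15$.

By backward induction the pattern is followed, and the star scores exactly $0$.

\medskip\noindent\emph{The star takes $C$.}
The rooms are $84,84,124,34$. Call a medium player's move \emph{bad} if she enters $H$ or is the third medium player in $A$ or in $B$. A bad move scores at most $3$. Up to exchanging $A$ and $B$, the outcomes without bad moves are as follows.
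\begin{center}
\begin{tabular}{ccc}
\toprule
medium players in $(A,B,C)$ & six best positions & final score of $C$\\
\midrule
$(0,0,4)$ & $59,59,34,34,9,9$ & $0$\\
$(1,0,3)$ & $59,34,28,9,9,6$ & $6$\\
$(2,0,2)$ & $59,37,34,12,9,9$ & $12$\\
$(1,1,2)$ & $37,28,28,12,9,3$ & $12$\\
$(2,1,1)$ & $68,43,28,18,9,3$ & $18$\\
$(2,2,0)$ & $99,74,49,24,9,-1$ & $-1$\\
\bottomrule
\end{tabular}
\end{center}
If the first three medium players are in $C$, the fourth scores $28$ in $A$, so the first row is never reached. By backward induction, at any history without bad moves a medium player can secure at least $6$ in $C$, and no bad move is made afterwards. It follows that entering $C$ at such a history gives at most $18$. In the last row every medium player scores $22$. A second backward induction shows that this row is reached, and the star's score is negative.

\medskip
The star therefore takes $H$ and scores $\eta$. In the resulting outcome $C$ has room $34+2\eta$. By moving there she would score $2\eta/(1+\eta)>\eta$.
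\end{proof}

Liu et al.\ \cite{liu} suggest computing the SPE in a game tree pruned to the Nash outcomes. Theorem~\ref{thm:four} shows that, from four slots on, this pruning can remove every SPE outcome.

\section{Many Time Slots}

The star in Theorem~\ref{thm:four} has very little to gain, so one might still hope for an approximate equilibrium. Our main theorem rules this out.

\begin{theorem}\label{thm:main}
For every sufficiently large $m$, there is a game with $m$ slots and $O(m)$ players, played in decreasing order of degree, with the following property. In every SPE outcome, the players whose improvement factor exceeds $m^{1/20}$ earn more than a $1-m^{-1/3}$ fraction of the total box office.
\end{theorem}

The game has one large slot, the hub, whose cost stays below $1$. Most of the remaining structure is arranged in levels, each with large and small players and with narrow and wide slots. On the equilibrium path, a large player takes a narrow slot, and two small players share a wide one. If the large players take the wide slots instead, the small players are displaced. They then flood all larger slots up to a cost about $6/5$ times that of a flood from the level below.

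We choose the numbers so that large players prefer wide slots when they expect a flood from the level below, and narrow slots otherwise. At the lowest level, a single player, the guard, causes the same switch if someone has entered the hub. Entering the hub therefore sets off a flood at every level, and nobody but the guard dares to do so.

\subsection{Construction}

For $r\ge0$ define
\[
x_r=6^{r+1},\qquad p_r=\frac{43\cdot5^r-1}{4},\qquad q_r=\frac{53\cdot5^r-3}{4},\qquad f_r=\frac{2x_r}{p_r},\qquad g_r=\frac{2x_r}{q_r}.
\]
Thus $p_0=10.5$, $q_0=12.5$ and $f_0=8/7$. Since $p_r=5p_{r-1}+1$ and $q_r=5q_{r-1}+3$, all $p_r$ and $q_r$ lie in $\mathbb Z+\frac12$. For $r\ge1$, direct substitution gives
\[
5<\frac{p_r}{p_{r-1}}<5.1,\qquad 1.2<\frac{q_r}{p_r}<1.25,\qquad 12.25<\frac{2q_r}{p_{r-1}}<12.5 .
\]
In particular $4q_r<5p_r<p_{r+1}$, and this holds for $r=0$ as well. For $r\ge1$ and $x=x_{r-1}$, we obtain
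\begin{gather}
f_{r-1}<0.85f_r,\qquad f_r>\tfrac{48}{43}\left(\tfrac65\right)^r,\label{eq:growth}\\
\tfrac34f_r=\frac{9x}{p_r}<g_r=\frac{12x}{q_r}<\frac{10x}{p_r}<f_{r-1}<\frac{12.5x}{q_r},\label{eq:chain}\\
f_{r-1}-x/d>g_r\qquad\text{whenever }d\ge4q_r.\label{eq:fast}
\end{gather}

Fix integers $R,T\ge1$ and put $D=48x_R$. By \eqref{eq:chain}, $q_{R+1}<12.5x_R/f_R<D/4$. Starting from $\Delta_R=3D$, define for $r=R,\dots,0$
\[
N_r=\lceil2\Delta_r/p_r\rceil,\qquad \Delta_{r-1}=\Delta_r+N_r(p_r+q_r).
\]
Let $M=\lceil\Delta_{-1}\rceil+1$ and $\eps=1/(10M)$. Then $\eps D\le0.1$ and $\eps N_0\le0.1$.

The players and slots are listed in Table~\ref{tab}. The number $\sigma\in(1,1.01)$ is chosen so close to $1$ that no set of players gives a non-reserve slot a cost in $(1,\sigma]$. The anchor moves first and the stars next. Then come levels $R,R-1,\dots,0$, each with its large players before its small ones. The guard and the fillers move last. This is a decreasing order of degree.

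\begin{table}[h]
\centering
\begin{tabular}{llll@{\qquad}lll}
\toprule
player & number & degree & cap & slot & number & demand\\
\midrule
anchor & $1$ & $(1-\eps)D-3/2$ & $f_R$ & hub & $1$ & $D$\\
star & $T$ & $12x_R$ & $f_R$ & top & $T$ & $q_{R+1}$\\
large, level $r$ & $N_r$ & $3x_r/2$, or $9-\eps$ if $r=0$ & $f_r$ & narrow, level $r$ & $N_r$ & $p_r$\\
small, level $r$ & $2N_r$ & $x_r$ & $f_r$ & wide, level $r$ & $N_r$ & $q_r$\\
guard & $1$ & $3/2$ & $\sigma$ & spare & $1$ & $1.5/(1-\eps/11)$\\
filler & $M$ & $1$ & $\sigma$ & reserve & $M$ & $1/\sigma$\\
\bottomrule
\end{tabular}
\caption{The game of Theorem~\ref{thm:main}. The level $r$ ranges over $0,\dots,R$.}
\label{tab}
\end{table}

The slots \emph{above level $r$} are the hub, the top slots and the slots of higher levels. Each has demand at least $p_{r+1}>4q_r$. A history is \emph{admissible} if the anchor is in the hub and all later moves were cheap. The hub is \emph{touched} if it contains a star or a player of some level.

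\begin{lemma}\label{lem:basic}
Admissible histories have the following properties.
\begin{enumerate}
\item[(a)] Stars use only the hub and the top slots. Players of level $r$ use only slots of level $r$ or above. Only fillers use reserve slots.
\item[(b)] Nobody joins a star in a top slot. No player of level $r$ joins a large player in a slot of level $r$, and no such slot holds three small players of level $r$.
\item[(c)] Every admissible history is safe, so the play from it stays admissible.
\item[(d)] Once the stars have moved, the slots above level $r$, excluding occupied top slots, have total demand at most $\Delta_r$. This includes $r=-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In an excluded slot, a star has entry cost at least $12x_R/q_R>f_R$. A player of level $r\ge1$ has entry cost at least $x_r/q_{r-1}>2f_r$, and a player of level $0$ has more than $3$. In a reserve slot the guard has entry cost $1.5\sigma$.

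(b) By \eqref{eq:chain}, adding degree $x_R$ or more to an occupied top slot raises its cost above $f_R$. Its present cost $g_{R+1}>0.96f_R$ already exceeds all caps after level $R$. The other claims follow from $2.5x_r/q_r>f_r$ and, for $r=0$, from $(15-\eps)/12.5>8/7$.

(c) A star always has an empty top slot, and a large player has an empty narrow slot of her level. At least $N_r$ slots of level $r$ contain no large player, and each of them can cheaply take two small players. The guard has the spare slot, and each filler has an empty reserve slot. Now apply Lemma~\ref{lem:safe}.

(d) The number of empty top slots equals the number of stars in the hub, which is at most $f_RD/(12x_R)=4f_R$. Their total demand is at most $4f_Rq_{R+1}<50x_R<2D$. Together with the hub this is at most $\Delta_R$, and the recursion adds the demand of each level.
\end{proof}

\subsection{The guard and the fillers}

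The fillers raise every slot of cost below $1$ as close to cost $1$ as they can. What matters to a player of level $0$ is therefore the fractional part of her slot's load. Define the \emph{margin} of a player or slot as $1$ minus its final cost.

\begin{lemma}\label{lem:end}
Consider the play from an admissible history at which the guard is to move.
\begin{enumerate}
\item[(a)] A player of level $0$ in a slot above level $0$ has margin less than $1/50$.
\item[(b)] In a wide slot of level $0$, a large player has margin $(\frac12+\eps)/12.5$ and a small player has margin $1/25$.
\item[(c)] If the hub is untouched, the guard enters it and its final cost is $1-\eps$. A large player in a narrow slot of level $0$ then has margin $(\frac12+\eps)/10.5$.
\item[(d)] Suppose that the hub is touched, that all large players of level $0$ are in slots of level $0$, and that at least one of them is in a narrow slot. Then one of them has margin $\eps/10.5$.
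\end{enumerate}
\end{lemma}

\begin{proof}
The guard makes a cheap move. After any such move, the fillers have at most $\Delta_{-1}+1\le M$ positions of price at most $1$, by Lemma~\ref{lem:basic}(d) and because the spare slot has at most one. By Lemma~\ref{lem:fill} they take all these positions. By the choice of $\sigma$ they take no others outside the reserve slots. So a non-reserve slot of demand $d$ and load $L\le d$ receives exactly $\lfloor d-L\rfloor$ fillers.

Consider a top slot or a slot of some level, holding $s$ large players of level $0$. Its demand $d$ lies in $\mathbb Z+\frac12$. Before the guard moves, its load is an integer minus $s\eps$, where $s\eps\le0.1$. If its load after the guard's move exceeds $d$, its margin is negative. Otherwise $s<d$, and its margin is
\[
\frac{1/2+s\eps}{d}\quad\text{without the guard},\qquad\qquad \frac{s\eps}{d}\quad\text{with the guard}.
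\]
A touched hub has load above $D$ and hence negative margin. Since $p_1=53.5$, this proves (a).

The guard has margin $\eps/11$ in the spare slot and at most $\eps/12.5$ in a wide slot of level $0$. She never enters the latter, which proves (b). In an untouched hub her margin is $\eps$, which is more than anywhere else. This proves (c). In case (d), her best moves are exactly those that join a large player in a narrow slot of level $0$. The resulting load is $10.5-\eps$, and the margin is $\eps/10.5$.
\end{proof}

\subsection{When the hub is touched}

\begin{lemma}\label{lem:flood}
Let $0\le r\le R$. Consider the play from an admissible history at which level $r$ is about to start and the hub is touched. The only remaining players who enter slots above level $r$ are the small players of level $r$. In those slots they take every position of price below $f_r$ and none of price above $f_r$. In particular, a slot above level $r$ with demand $d$ has final cost at least $f_r-x_r/d$.
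\end{lemma}

\begin{proof}
We use induction on $r$. For $r\ge1$, the statement for $r-1$ has the following consequence.
\begin{quote}
$(*)$ Suppose that level $r$ ends at an admissible history with a touched hub. Then a large player in a wide slot of level $r$ pays exactly $g_r$. A large player in a narrow slot of level $r$ pays more than $g_r$, and so does any player in a slot above level $r$.
\end{quote}
Indeed, write $x=x_{r-1}$. A slot of level $r$ holding a large player has load $9x$. By \eqref{eq:chain}, it ends with load exactly $12x$ if it is wide, and at least $10x$ if it is narrow. The claim about slots above level $r$ follows from \eqref{eq:fast}.

We first show that all large players of level $r$ take wide slots of their level. Each of them finds such a slot empty, and entering it is cheap. For $r\ge1$, this move is strictly better than every other kind of cheap move, by $(*)$. For $r=0$, it secures a margin above $1/25$, by Lemma~\ref{lem:end}(b). So none of these players goes above level $0$, by part (a). By part (d), none takes a narrow slot either, since one of them would then have a margin below $1/25$.

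Now count the positions of price below $f_r$ for the small players. Each narrow slot of level $r$ has one, because its second position has price exactly $f_r$. By Lemma~\ref{lem:basic}, the slots above level $r$ have at most
\[
f_r\Delta_r/x_r=2\Delta_r/p_r\le N_r
\]
such positions, and the remaining slots have none. There are $2N_r$ small players. Lemma~\ref{lem:fill}, with $\tau$ just below $f_r$, shows that all these positions are taken. No position of price above $f_r$ is taken, because all moves are cheap.

A slot above level $r$ with demand $d>5p_r$ now has cost at least $f_r-x_r/d>0.9f_r$. This exceeds every later cap, by \eqref{eq:growth} and because $\sigma<0.9f_0$. Hence no later player enters it.
\end{proof}

\subsection{The equilibrium path}

Call a move \emph{orderly} if a star takes an empty top slot, a large player takes an empty narrow slot of her level, or a small player takes a wide slot of her level that is empty or holds just one small player. These moves are cheap.

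Suppose that the anchor is in the hub and that all stars and all levels make orderly moves. By Lemma~\ref{lem:end}(c), the guard enters the hub. Every other slot above level $0$ has cost at least $\frac34f_1=54/53.5>1$, so no filler enters it. Thus a star pays $g_{R+1}$, and at level $r\ge1$ a large player pays $\frac34f_r$ and a small player pays $g_r$.

\begin{lemma}\label{lem:calm}
In every SPE outcome, the anchor is in the hub, and all stars and all players of the levels make orderly moves.
\end{lemma}

\begin{proof}
Suppose that the anchor is in the hub and that all moves since were orderly. By backward induction, a further orderly move leads to an outcome of the kind just described. We show that every other cheap move is strictly worse. This suffices by Lemma~\ref{lem:basic}(c).

\emph{A player of level $0$.} An orderly move gives her margin $(\frac12+\eps)/10.5$ if she is large, and $1/25$ if she is small. Her other cheap moves lead above level $0$ or, if she is large, to a wide slot. They are worse by Lemma~\ref{lem:end}(a) and (b).

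\emph{A player of level $r\ge1$.} An orderly move costs her at most $g_r$. In the hub she would pay more, by $(*)$. Every other slot above level $r$ already has cost at least
\begin{equation}\label{eq:full}
\tfrac34f_{r+1}>f_{r-1}>g_r ,
\end{equation}
where we used \eqref{eq:growth} and $0.85^2<\frac34$. The only remaining possibility is that a large player takes a wide slot. We claim that the hub is then touched by the end of level $r$. By $(*)$, she then pays $g_r>\frac34f_r$.

Each later large player of level $r$ can take an empty narrow slot. Nobody else of level $r$ joins her there, so she pays at most $f_{r-1}$, by \eqref{eq:chain} and Lemma~\ref{lem:safe}. By \eqref{eq:full}, she therefore enters no slot above level $r$ except possibly the hub. If one of these players enters the hub, the claim holds.

Otherwise all large players of level $r$ are in slots of that level, and $s\ge1$ of them are in wide slots. Count the positions of price at most $f_{r-1}$ outside the hub for the small players. There is at most one in each of the $s$ empty narrow slots, at most two in each of the $N_r-s$ empty wide slots, and none elsewhere. This makes fewer than $2N_r$. The hub also has such a position, since its first price is less than $1+1/48<f_0$. Both alternatives of Lemma~\ref{lem:fill}, with $\tau=f_{r-1}$, put a small player in the hub. This proves the claim.

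\emph{A star.} Her only other cheap move is to the hub. By Lemma~\ref{lem:flood} and \eqref{eq:fast}, she would then pay at least $f_R-x_R/D>g_{R+1}$.

Finally, the anchor pays $1-\eps$ if she takes the hub. Her degree exceeds $D/2$, and every other slot has demand below $D/4$, so she would pay more than $2$ elsewhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:calm}, every star pays $g_{R+1}>0.96f_R$, and the hub has cost $1-\eps$. A star who moved to the hub afterwards would pay $1-\eps+1/4$. By \eqref{eq:growth}, her improvement factor exceeds
\[
\tfrac45\cdot0.96\cdot\tfrac{48}{43}\left(\tfrac65\right)^R>\left(\tfrac65\right)^{R-1}.
\]

It remains to choose $R$ and $T$. From $q_r<1.25p_r$ and $p_r<D/4$ we get
\[
\Delta_{r-1}\le5.5\Delta_r+2.25p_r\le6\Delta_r ,
\]
so $\Delta_{-1}\le144\cdot36^{R+1}$. The number of non-top slots and their total demand are therefore both at most $S_R=300\cdot36^{R+1}$.

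Given a large $m$, take the largest $R$ with $2S_R\le m$, and choose $T\ge S_R$ so that there are exactly $m$ slots. Then there are $O(m)$ players, and $36^R=\Theta(m)$. Since $(6/5)^{20}>38$, we have $(6/5)^{R-1}>m^{1/20}$ for large $m$. The stars earn $Tq_{R+1}$ in total, and all other players together earn at most $S_R$. The share of the others is thus less than $1/q_{R+1}<5^{-R}$, which is below $m^{-1/3}$ for large $m$.
\end{proof}

\subsection{Ties and open questions}

Some known examples of unstable SPE outcomes depend on tie-breaking \cite{groenland}. Ours do not, as a perturbation argument in the manner of \cite{milchtaich} shows. Change the degrees slightly so that they are strictly decreasing, and change the demands slightly so that two different nonempty slots never have the same cost. The new game has a unique SPE. A small enough change preserves every strict preference between outcomes, so this SPE is also an SPE of the original game. The instability in Theorems~\ref{thm:four} and~\ref{thm:main} is expressed by strict inequalities, so it persists in the new game.

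Theorems~\ref{thm:upper} and~\ref{thm:main} show that the worst improvement factor is $m^{\Theta(1)}$, but they do not determine the exponent. We also do not know whether exactly equal demands guarantee stability for every $m$. Finally, it remains open whether every game has some order of moves in which an SPE outcome is a Nash equilibrium.

\end{document}
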